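\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Single Point-Based Distributed Zeroth-Order Optimization\\ without Bounded Iterates: Stability and the Exact Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noise of a one-point gradient estimate is as large as the queried function value. Non-convex analyses of this estimate therefore usually assume bounded iterates or bounded values. We determine what the one-point gradient tracking method of Mhanna and Assaad does without either assumption. For smooth Lipschitz objectives and noise with finite moments of all orders, we prove that the gradient vanishes almost surely for every admissible polynomial step size. If the objective is coercive, the iterates are almost surely bounded. This includes step sizes at which general noise of the same magnitude causes divergence. The proof uses the isotropy of the estimate through a time-reversal argument. We then find the exact worst-case rate exponent for every such step size that gives a polynomial rate. Its supremum is $1/4$, in place of the $1/3$ known under bounded iterates. The exponent $1/3$ is recovered when the local values are polynomially bounded by the global objective.
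\end{abstract}

\section{Introduction}
Let $n$ agents, each communicating with its neighbors in a graph, cooperate to solve
\begin{equation}
\min_{x\in\R^d}\F(x)=\frac1n\sum_{i=1}^nF_i(x),\qquad F_i(x)=\E f_i(x,\xi_i).
\end{equation}
The functions are non-convex, and agent $i$ observes one noisy value $f_i(x,\xi_i)+\zeta_i$ per round. The method 1P-DSGT-NC of \citet{MA} runs gradient tracking with step size $\eta_k\asymp k^{-\upsilon_1}$ on the estimate
\begin{equation}\label{est}
g_{i,k}=z_{i,k}\big(f_i(x_{i,k}+\gamma_kz_{i,k},\xi_{i,k})+\zeta_{i,k}\big),\qquad \gamma_k\asymp k^{-\upsilon_2},
\end{equation}
where $z_{i,k}$ is a random direction. They obtain almost sure convergence and, for $(\upsilon_1,\upsilon_2)$ near $(\frac12,\frac16)$, a rate close to $K^{-1/3}$ for the squared gradient norm. Both results carry the hypothesis $\|\mathbf x_k\|<\infty$, which the proofs use as a uniform bound on the trajectory.

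This hypothesis hides a feedback loop. The signal in \eqref{est} has size $\gamma_k$, while its noise has size $|f_i|$, which can grow linearly in $\|x\|$. An iterate that moves outward receives more noise, and more noise may move it further. Gradient tracking does not break the loop: local values that cancel in $\F$ do not cancel in the noise, because each agent draws its own direction.

We ask whether this loop can make the method diverge, and what it costs in the rate.

\subsection{Related Work}

\begin{table}[t]
\centering\small
\caption{Stability results for noise that grows with the iterate.}\label{tab}
\begin{tabular}{llll}
\toprule
Reference & Estimate & Stability rests on & Squared-gradient rate\\
\midrule
\citet{MA} & One-point & Assumption & $K^{-1/3+\varepsilon}$\\
\citet{LM} & Modified one-point & $\|\nabla\F(x)\|\ge c\|x\|$ far out & --\\
\citet{Wu} & Unbiased gradient & Steps of order $k^{-2/3}$ & $K^{-1/3}$, up to logarithms\\
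This paper & One-point & Isotropy of the estimate & $K^{-1/4+\varepsilon}$, sharp\\
This paper, under \eqref{growth} & One-point & Isotropy of the estimate & $K^{-1/3+\varepsilon}$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{One-Point Methods}: The estimate goes back at least to \citet{Spall}, who assumes bounded iterates, and \citet{FKM}, who work on a compact set. \citet{LM} show that it can diverge on a quadratic objective. They stabilize it with a state-dependent exploration radius, for objectives whose gradient grows linearly. \citet{Zhang} instead subtract the previous observation. We leave the estimate unchanged and impose no lower bound on the gradient at infinity.

\textbf{Noise Growing with the Iterate}: A variance that is linear in the objective gap can be absorbed in the descent inequality \citep{KR,KV}. The variance of \eqref{est} is only bounded by $C(1+\|x\|^2)$, which is the Blum--Gladyshev condition. Under this condition, \citet{Fazla} prove first-order lower bounds by forcing the iterate to travel to a noisy region. Our lower bound uses the same idea. \citet{Wu} matches their bound with ordinary stochastic gradient descent by coupling descent and displacement, and proves almost sure convergence for steps slightly smaller than $k^{-2/3}$. Applied to \eqref{est}, that argument asks for $\sum_k\eta_k^2\sum_{l\le k}\eta_l\gamma_l<\infty$, that is, $3\upsilon_1+\upsilon_2>2$. This range comes arbitrarily close to the rate $K^{-1/4}$, but excludes every step size for which \citet{MA} obtain a faster one.

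\textbf{Time Reversal}: Reversible chains move at most diffusively \citep{Carne}, and comparing a path with its reversal bounds the probability of negative entropy production \citep{Crooks}. We use both ideas, with a locally balanced kernel as in \citet{Zanella}. \citet{FT} prove stability of annealing diffusions with additive Brownian noise under an integrability condition on the potential. With state-dependent noise, reversibility can fail and a particle can be pumped uphill \citep{Buttiker}. This is the mechanism of our first example in Section~\ref{examples}.

\subsection{Challenges and Contribution}
When $3\upsilon_1+\upsilon_2<2$, the noise terms in the descent inequality need not be summable, and no bound on the size of the noise can replace them in a stability proof. We must use its covariance. The noise is also non-Gaussian, its level depends on time and position, and the bias need not be a gradient field. Our results, compared with earlier ones in Table~\ref{tab}, are the following.
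\begin{itemize}
\item We prove stability and almost sure convergence for all polynomial step sizes allowed by \citet{MA}, with no assumption on the trajectory (Theorem~\ref{cv}). To our knowledge this is new even for one agent.
\item We show that the worst-case rate is exactly $K^{-\min\{1-\upsilon_1-\upsilon_2,\,2\upsilon_1-1\}+o(1)}$. One noiseless two-agent problem attains it for all exponents (Theorems~\ref{rate} and~\ref{lower}).
\item We show that convergence fails for $3\upsilon_1+\upsilon_2<2$ under general noise of the same size, and also for the method itself if only second moments are finite (Section~\ref{examples}).
\end{itemize}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|X\|_p=(\E\|X\|^p)^{1/p}$, always with $p\ge2$. Constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the problem, the algorithm parameters and $p$, but not on time. We put $\F^*=\inf\F$.

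\subsection{Problem Assumptions}
\begin{assumption}[the local functions and the noise]\label{a1}
Each $f_i(\cdot,\xi_i)$ is $L_{\xi_i}$-Lipschitz. The variables $L_{\xi_i}$, $f_i(0,\xi_i)$ and $\zeta_i$ have finite moments of every order.
\end{assumption}
\begin{assumption}[the objective function]\label{a2}
Each $\nabla F_i$ is $L$-Lipschitz, and $\F^*>-\infty$.
\end{assumption}
\begin{assumption}[the graph]\label{a3}
The coupling matrix $W$ is doubly stochastic, and $W-\frac1n\one\one^T$ has spectral norm $\rho_w<1$.
\end{assumption}
\citet{MA} use only second moments in Assumption~\ref{a1}. Proposition~\ref{heavy} shows that some strengthening is necessary. Bounded and Gaussian variables satisfy ours.

\section{Algorithm Description}
Let the rows of $\mathbf x_k,\mathbf y_k,\mathbf g_k\in\R^{n\times d}$ be the agents' decision variables, tracking variables and estimates \eqref{est}. From a deterministic $\mathbf x_0$ and $\mathbf y_0=\mathbf g_0$, 1P-DSGT-NC performs
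\begin{equation}\label{alg}
\mathbf x_{k+1}=W(\mathbf x_k-\eta_k\mathbf y_k),\qquad \mathbf y_{k+1}=W\mathbf y_k+\mathbf g_{k+1}-\mathbf g_k .
\end{equation}
A bar denotes the average of the rows, so that $\bar x_{k+1}=\bar x_k-\eta_k\bar g_k$. We write $e_k=\|\mathbf x_k-\one\bar x_k\|$ for the consensus error and $\delta_k=\F(\bar x_k)-\F^*$ for the objective gap.

\section{Convergence Result}
\begin{assumption}[the step sizes]\label{a4}
$\eta_k=\eta_0(1+k)^{-\upsilon_1}$ and $\gamma_k=\gamma_0(1+k)^{-\upsilon_2}$, where $\eta_0,\gamma_0>0$ are arbitrary and
\[
\upsilon_1>\tfrac12,\qquad \upsilon_1+3\upsilon_2>1,\qquad \theta:=1-\upsilon_1-\upsilon_2\ge0 .
\]
\end{assumption}
\begin{assumption}[the random perturbation]\label{a5}
The samples $\omega_k=(z_{i,k},\xi_{i,k},\zeta_{i,k})_{i\le n}$ are i.i.d.\ in $k$. The $z_{i,k}$ are bounded, independent of each other and of all $\xi,\zeta$, and satisfy $\E z_{i,k}=0$ and $\E z_{i,k}z_{i,k}^T=\sigma_3I$ with $\sigma_3>0$.
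\end{assumption}
All five assumptions are in force unless stated otherwise. They imply $\theta<\frac13$ and $\upsilon_2>0$. Put $\alpha_k=\sigma_3\eta_k\gamma_k$ and $T_k=\sum_{l\le k}\alpha_l$, which has order $k^\theta$ if $\theta>0$ and $\log k$ if $\theta=0$. Let $\mathcal H_k$ be generated by $\omega_0,\dots,\omega_{k-1}$. The dominant noise is
\begin{equation}\label{H}
H(x,\omega)=\frac1n\sum_iz_i\big(f_i(x,\xi_i)+\zeta_i\big),\qquad \E H=0,\qquad \E HH^T=\sigma(x)^2I,
\end{equation}
where $\sigma(x)^2=\sigma_3n^{-2}\sum_i\E(f_i(x,\xi_i)+\zeta_i)^2$. The map $x\mapsto H(x,\cdot)$ is Lipschitz into every $L^p$. In particular, $\sigma$ is Lipschitz.

\begin{proposition}\label{dec}
There are $\mathcal H_k$-measurable vectors $B_k$ and martingale differences $M_k$ such that
\begin{equation}\label{rec}
\bar x_{k+1}=\bar x_k-\alpha_k\big(\nabla\F(\bar x_k)+B_k\big)-\eta_k\big(H(\bar x_k,\omega_k)+M_k\big).
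\end{equation}
For every $p$, we have $\|\bar x_k\|_p\le CT_k$ and $\|e_k\|_p+\|B_k\|_p+\|M_k\|_p\le C\gamma_k$.

Proof: See Appendix~\ref{appA}.
\end{proposition}

The next lemma is the main tool. It says that isotropic noise of slowly varying amplitude cannot push a gradient iteration far uphill, whatever the shape of the potential.

\begin{lemma}\label{climb}
Fix $d$, $L$ and $c_0\ge1$. The following holds for all sufficiently small $h>0$, with $\lambda=\log(1/h)$. Let $\beta>0$ and $(c_0h)^{-1}\le N\le h^{-2}$. Let $a_0,\dots,a_N\in[1/c_0,c_0]$ satisfy $|a_{l+1}-a_l|\le c_0/N$. Let $V:\R^d\to\R$ have an $L$-Lipschitz gradient, and let $s:\R^d\to[\beta h^{1/4},\beta h^{-1/2}]$ be $\sqrt h$-Lipschitz. Suppose $(Y_l)$ is adapted to a filtration $(\mathcal G_l)$ and
\begin{equation}\label{Y}
Y_{l+1}=Y_l-ha_l\nabla V(Y_l)+hb_l+\sqrt h\,s(Y_l)G_l ,
\end{equation}
where $b_l$ is $\mathcal G_l$-measurable, $\|b_l\|\le\beta$, and $G_l\sim\mathcal N(0,I)$ is independent of $\mathcal G_l$. Then, with probability at least $1-e^{-\lambda^2/5}$,
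\begin{equation}\label{noclimb}
V(Y_j)-V(Y_i)\le2\lambda^{14}\beta^2/h\qquad\text{for all }0\le i\le j\le N .
\end{equation}

Proof: See Appendix~\ref{appclimb}.
\end{lemma}

The descent inequality charges $hs^2$ at each step, for a total of up to $\beta^2/h^2$. The lemma saves a factor $1/h$, up to logarithms.

We use it as follows. Over blocks of iterations, \eqref{rec} is close to a recursion of the form \eqref{Y}, with $s^2$ of order $\eta_k\sigma^2/\gamma_k$. Taking $V=\F$ controls the objective. Adding a small linear function to $\F$ shows that the iterate stays within distance about $\sqrt{T_k}$. At that distance $s^2$ is at most about $k\eta_k^2$, which decays because $\upsilon_1>\frac12$. The feedback loop therefore dies out.

\begin{theorem}\label{cv}
The iterates \eqref{alg} have the following properties.
\begin{enumerate}
\item[(i)] The variables $\sup_k\delta_k$ and $\sup_{k\ge1}k^{-\theta/2-\varepsilon}\|\bar x_k\|$, for any $\varepsilon>0$, have finite moments of every order.
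\item[(ii)] Almost surely, $e_k\to0$, $\F(\bar x_k)$ converges, and $\nabla\F(\bar x_k)\to0$.
\item[(iii)] If $\F(x)\to\infty$ as $\|x\|\to\infty$, however slowly, then $\sup_k\|\mathbf x_k\|<\infty$ almost surely.
\end{enumerate}
Proof: See Appendices~\ref{appepoch} and~\ref{appcv}.
\end{theorem}

\section{Convergence Rate}
In this section $\theta>0$. We use the criterion of \citet{MA},
\[
\mathcal R_K=\frac{\sum_{k=0}^K\eta_k\gamma_k\,\E\|\nabla\F(\bar x_k)\|^2}{\sum_{k=0}^K\eta_k\gamma_k},
\]
which they bound by $O(K^{-\theta})$ under bounded iterates.

\begin{theorem}\label{rate}
We have $\mathcal R_K\le K^{-\min\{\theta,\,2\upsilon_1-1\}+o(1)}$. Moreover, $\mathcal R_K=O(K^{-\theta})$ if, for some $q<\infty$,
\begin{equation}\label{growth}
\E f_i(x,\xi_i)^2\le C\big(1+\F(x)-\F^*\big)^q\qquad\text{for all $x$ and $i$.}
\end{equation}

Proof: See Appendix~\ref{appupper}.
\end{theorem}

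Condition \eqref{growth} holds if every $F_i$ is bounded below and the variance of $f_i(x,\xi_i)$ is bounded in $x$. It also holds if $\F(x)\ge c\|x\|^a-C$ for some $a>0$.

Without \eqref{growth} the first bound is exact. Take $n=d=2$, $W=\frac12\one\one^T$, $\mathbf x_0=0$ and $\zeta=0$, and let the directions have independent uniform entries in $\{\pm1/\sqrt2\}$. For $x=(u,v)$, set
\begin{equation}\label{inst}
f_1=\phi(u)-\cos v+u,\qquad f_2=\phi(u)-\cos v-u,\qquad \phi(u)=\int_u^\infty\frac{dt}{\sqrt{1+t^2}\,\log^2(2+t^2)} .
\end{equation}
These functions are Lipschitz with bounded continuous Hessians, and $\F=\phi(u)-\cos v$ is bounded.

\begin{theorem}\label{lower}
For the problem \eqref{inst}, $\mathcal R_K=K^{-\min\{\theta,\,2\upsilon_1-1\}+o(1)}$.

Proof: See Appendix~\ref{applower}.
\end{theorem}

The condition $\upsilon_1+3\upsilon_2>1$ is equivalent to $3\theta+(2\upsilon_1-1)<1$. Hence the worst-case exponent is below $\frac14$, and it approaches $\frac14$ for $\upsilon_1=\frac58$ and $\upsilon_2\downarrow\frac18$. With the exponents $(0.51,0.17)$ from the experiments of \citet{MA}, the rate exponent on \eqref{inst} is $0.02$, whereas $\theta=0.32$. Bounded iterates are thus unnecessary for convergence, but that hypothesis cannot simply be deleted from the rate theorem.

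\section{Examples}\label{examples}
Both examples concern the range $3\upsilon_1+\upsilon_2<2$, equivalently $\theta>2\upsilon_1-1$. It contains all admissible exponents near $(\frac12,\frac16)$. The first shows that Theorem~\ref{cv} does not follow from the size of the noise.

\begin{proposition}\label{ratchet}
Let $3\upsilon_1+\upsilon_2<2$. There are a coercive $F:\R\to\R$ with bounded $F'$ and $F''$, a point $x_0$, and martingale differences $H_k$ with $|H_k|\le\sqrt2\,|x_k|$, such that the recursion $x_{k+1}=x_k-\alpha_kF'(x_k)-\eta_kH_k$ satisfies $F(x_k)\to\infty$ with probability at least $\frac12$.

Proof: See Appendix~\ref{appex}.
\end{proposition}

The second shows that finite variance is not enough in Assumption~\ref{a1}.

\begin{proposition}\label{heavy}
Let $3\upsilon_1+\upsilon_2<2$, and choose $p$ in the nonempty interval $(2,(\upsilon_1-\theta/2)^{-1})$. In \eqref{inst}, replace $f_1$ by $f_1+\xi u$, where $\xi$ has density proportional to $(1+|t|)^{-p-1}$. Then $\limsup_k\|\nabla\F(\bar x_k)\|\ge\frac12$ almost surely.

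Proof: See Appendix~\ref{appex}.
\end{proposition}

\section{Conclusion}
On smooth Lipschitz problems with light-tailed noise, one-point gradient tracking converges without projection or any assumption on its trajectory, because its noise is isotropic and varies slowly. Local values that cancel in the global objective nevertheless lower its best worst-case exponent from $\frac13$ to $\frac14$. This lower bound concerns the method, and not all one-point algorithms. We have treated polynomial step sizes only, and have not tracked the dependence on $d$ and $n$.

\appendix
\section{Estimated Gradient}\label{appA}
Throughout, we use that each $\nabla F_i$ is bounded, by Assumption~\ref{a1}. We also use the following consequence of Burkholder's and Minkowski's inequalities for martingale differences $\Delta_l$:
\begin{equation}\label{burk}
\Big\|\max_k\big\|\textstyle\sum_{l\le k}\Delta_l\big\|\Big\|_p^2\le C\sum_l\|\Delta_l\|_p^2 .
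\end{equation}

\begin{proof}[Proof of Proposition~\ref{dec}]
Taylor's formula and Assumption~\ref{a5} give
\begin{equation}\label{mean}
\E[g_{i,k}\mid\mathcal H_k]=\sigma_3\gamma_k\nabla F_i(x_{i,k})+O(\gamma_k^2).
\end{equation}
Let $S_k=1+\max_{l\le k}\|\mathbf x_l\|_p$, which is finite by induction. Then $\|\mathbf g_k\|_p\le CS_k$. We have
\[
\mathbf y_k=\mathbf g_k+\sum_{l<k}W^{k-1-l}(W-I)\mathbf g_l ,
\]
and $W^j(W-I)$ has spectral norm at most $2\rho_w^j$. Hence $\|\mathbf y_k\|_p\le CS_k$. Iterating $e_{k+1}\le\rho_w(e_k+\eta_k\|\mathbf y_k\|)$ gives $\|e_{k+1}\|_p\le C\eta_kS_k$.

By \eqref{mean}, the predictable part of $\bar x_k-\bar x_0$ is $O(T_k)$. Bounding its martingale part by \eqref{burk} and adding the consensus error, we get
\[
S_k^2\le CT_k^2+C\sum_{l<k}\eta_l^2S_l^2 .
\]
Since $\sum\eta_l^2<\infty$, Gronwall's lemma gives $S_k\le CT_k$. Therefore
\[
\|e_k\|_p\le C\eta_kT_k\le C\gamma_k(k+1)^{1-2\upsilon_1}\log(k+2)\le C\gamma_k .
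\]
Define $B_k$ by $\E[\bar g_k\mid\mathcal H_k]=\sigma_3\gamma_k(\nabla\F(\bar x_k)+B_k)$, and put $M_k=\bar g_k-\E[\bar g_k\mid\mathcal H_k]-H(\bar x_k,\omega_k)$. Then \eqref{rec} holds. By \eqref{mean}, $\|B_k\|\le C(\gamma_k+e_k)$. By Assumption~\ref{a1}, $\|M_k\|_p\le C(\gamma_k+\|e_k\|_p)$.
\end{proof}

\section{Proof of Convergence}
\subsection{Proof of Lemma~\ref{climb}}\label{appclimb}
Constants in this subsection depend only on $d,L,c_0$. Put
\[
w(y)=\frac{h\beta^2}{s(y)^2}\in[h^2,h^{1/2}],\qquad \mu=\frac{\lambda^{14}\beta^2}{hN}.
\]
Since $h^2N\le1$ and $w\ge h^2$,
\begin{equation}\label{mu}
\mu/s(y)^2\ge\lambda^{14}\max\{w(y),1/N\}.
\end{equation}
For a starting index $i$ and $l\ge i$, define
\[
U_l(y)=\frac{2a_l\big(V(y)-V(Y_i)-\mu(l-i)\big)}{s(y)^2},\qquad \psi_l(y)=\frac{\sqrt h\,a_l\nabla V(y)}{s(y)} .
\]
Thus $U_l$ is the height above a slowly rising level, in units of the local noise variance. Call $y$ \emph{$l$-regular} if $0\le U_l(y)\le\lambda^3$ and $\|\psi_l(y)\|^2\le3\lambda^3$.

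\paragraph{Step 1: reduction to a crossing.}
Suppose that $\|G_l\|\le\lambda$, $0\le U_l(Y_l)\le\lambda^3$ and $U_{l+1}(Y_{l+1})\ge0$. Write $\psi=\psi_l(Y_l)$ and $Y_{l+1}=Y_l+\sqrt h\,s(Y_l)t$. Then $\|t+\psi\|\le\lambda+1$, and smoothness gives
\[
Q:=\frac{2a_l(V(Y_{l+1})-V(Y_l))}{s(Y_l)^2}\le2\langle\psi,t\rangle+c_0Lh\|t\|^2\le-\tfrac12\|\psi\|^2+2\lambda^2 .
\]
Since $U_{l+1}(Y_{l+1})\ge0$, we have $U_l(Y_l)+Q\ge0$. Hence $Y_l$ is $l$-regular and $\|t\|\le\lambda^2/2$. The factor $a_l/s(Y_l)^2$ therefore changes in this step by a ratio $1+O(h\lambda^2)$. It follows that
\begin{equation}\label{onestep}
U_{l+1}(Y_{l+1})\le U_l(Y_l)-\tfrac12\|\psi_l(Y_l)\|^2+3\lambda^2 .
\end{equation}

Now suppose that all $\|G_l\|\le\lambda$ and that \eqref{noclimb} fails for some $i'<j'$. Let $i$ minimize $V(Y_l)-\mu l$ over $[i',j']$. Then $U_i(Y_i)=0$, $U_l(Y_l)\ge0$ on $[i,j']$, and $U_{j'}(Y_{j'})\ge2\lambda^{14}/c_0>\lambda^3$. Let $j+1$ be the first index after $i$ at which $U_l(Y_l)$ exceeds $\lambda^3$. By \eqref{onestep}, $j\ge i+2$, and the path $y_l=Y_l$ satisfies
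\begin{equation}\label{path}
\begin{gathered}
y_l\text{ is $l$-regular for }i\le l\le j,\qquad U_{i+1}(y_{i+1})\le3\lambda^2,\\
U_j(y_j)-\tfrac12\|\psi_j(y_j)\|^2\ge\lambda^3-3\lambda^2 .
\end{gathered}
\end{equation}
For deterministic $i,j$, let $E_{ij}$ be the event that \eqref{path} holds and $\|G_l\|\le\lambda$ for $i\le l<j$. We will prove $\Pb(E_{ij})\le e^{-\lambda^3/4}$. This suffices, because
\[
N\,\Pb(\|G_0\|>\lambda)+N^2e^{-\lambda^3/4}\le e^{-\lambda^2/5}.
\]
From now on we condition on $\mathcal G_i$, so that the functions $U_l$ are deterministic.

\paragraph{Step 2: a reversible kernel.}
Let $\varphi$ be the standard Gaussian density on $\R^d$. Define the symmetric function
\[
\Gamma(y,y')=\frac{\varphi(r)\,\one\{\|r\|\le\lambda^2\}}{(h\,s(y)s(y'))^{d/2}},\qquad r=\frac{y'-y}{\sqrt{h\,s(y)s(y')}},
\]
and put
\[
\pi_l(y)=\int\Gamma(y,y')e^{-(U_l(y)+U_l(y'))/2}dy',\qquad P_l(y,y')=\frac{\Gamma(y,y')e^{-(U_l(y)+U_l(y'))/2}}{\pi_l(y)} .
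\]
Then $P_l$ is a transition density, and $\pi_l(y)P_l(y,y')=\pi_l(y')P_l(y',y)$.

Let $y$ be $l$-regular, $\psi=\psi_l(y)$ and $y'=y+\sqrt h\,s(y)t$. Since $s$ is $\sqrt h$-Lipschitz, the set where $\Gamma(y,y')>0$ contains $\{\|t\|\le\lambda^2/2\}$ and lies in $\{\|t\|\le2\lambda^2\}$. On this set $s(y')/s(y)=1+O(h\lambda^2)$. Consequently $\|r\|^2=\|t\|^2+O(h\lambda^6)$ and
\begin{equation}\label{Uexp}
U_l(y')=U_l(y)+2\langle\psi,t\rangle+O(h\lambda^6).
\end{equation}
Complete the square, and note that $\varphi(t+\psi)$ has mass at most $h$ outside $\{\|t\|\le\lambda^2/2\}$. This gives
\begin{equation}\label{kernel}
\pi_l(y)=e^{-U_l(y)+\|\psi\|^2/2+O(h\lambda^6)},\qquad P_l(y,y')=\frac{\varphi(t+\psi)}{(hs(y)^2)^{d/2}}\,e^{O(h\lambda^6)}\quad\text{if }\Gamma(y,y')>0 .
\end{equation}

\paragraph{Step 3: change of measure.}
Let $p_l>0$ be the conditional density of $Y_{l+1}$ given $\mathcal G_l$. Put $\Lambda_l=P_l(Y_l,Y_{l+1})/p_l(Y_{l+1})$ and $\chi_l=\one\{\|G_l\|\le\lambda\}$. Suppose $Y_l$ is $l$-regular. For $y'=Y_{l+1}$ we have $t+\psi=G_l+\sqrt h\,b_l/s(Y_l)$, and the last term has norm at most $\sqrt{w(Y_l)}$. Since $h\le\sqrt w$, \eqref{kernel} gives $\Lambda_l=1+O(\lambda^6\sqrt{w(Y_l)})$ when $\chi_l=1$. It also gives
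\[
\E[\Lambda_l\chi_l\mid\mathcal G_l]\ge1-2\Pb(\|G_l\|>\lambda-1)\ge1-h^2 .
\]
The identity $\Lambda^{-1}=2-\Lambda+(\Lambda-1)^2/\Lambda$ now yields
\[
\E[\Lambda_l^{-1}\chi_l\mid\mathcal G_l]\le1+h^2+C\lambda^{12}w(Y_l)\le e^{\lambda^{13}w(Y_l)} .
\]
Let $Z=\prod_{l=i}^{j-1}\Lambda_le^{\lambda^{13}w(Y_l)}$. Successive conditioning gives $\E[\one_{E_{ij}}Z^{-1}]\le1$. By Cauchy--Schwarz,
\begin{equation}\label{CS}
\Pb(E_{ij})^2\le\E[\one_{E_{ij}}Z]\le\int\prod_{l=i}^{j-1}P_l(y_l,y_{l+1})e^{\lambda^{13}w(y_l)}\,dy_{i+1}\cdots dy_j ,
\end{equation}
where $y_i=Y_i$ and the integral is over paths satisfying \eqref{path}.

\paragraph{Step 4: reversal.}
The rising level pays for the exponential factors in \eqref{CS}. Let $y$ be $(l+1)$-regular and $\Gamma(y,y')>0$, which includes $y'=y$. By \eqref{Uexp} at time $l+1$, we have $|U_{l+1}(y')|\le\lambda^4$. Since $a_l/a_{l+1}=1+O(1/N)$, \eqref{mu} gives
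\[
U_l(y')=\frac{a_l}{a_{l+1}}U_{l+1}(y')+\frac{2a_l\mu}{s(y')^2}\ge U_{l+1}(y')+2\lambda^{13}w(y).
\]
Thus $\pi_l(y)\le e^{-2\lambda^{13}w(y)}\pi_{l+1}(y)$. Also $w(y_l)\le2w(y_{l+1})$ whenever $\Gamma(y_l,y_{l+1})>0$. By reversibility, every path in \eqref{CS} satisfies
\[
P_l(y_l,y_{l+1})e^{\lambda^{13}w(y_l)}\le P_l(y_{l+1},y_l)\,\frac{\pi_{l+1}(y_{l+1})}{\pi_l(y_l)} .
\]
Use this for $i<l<j$. The ratios telescope to $\pi_j(y_j)/\pi_{i+1}(y_{i+1})$, which is at most $2e^{6\lambda^2-\lambda^3}$ by \eqref{path} and \eqref{kernel}. The factor with $l=i$ is at most $C(\beta h^{3/4})^{-d}$ by \eqref{kernel}.

The reversed kernels integrate to at most one, successively in $y_{i+1},\dots,y_{j-1}$. Each step allowed by $\Gamma$ has length at most $\lambda^2\beta$, so $y_j$ ranges over a ball of radius $N\lambda^2\beta$. Altogether,
\[
\Pb(E_{ij})^2\le C\big(N\lambda^2h^{-3/4}\big)^de^{6\lambda^2-\lambda^3}\le e^{-\lambda^3/2}.\tag*{$\square$}
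\]

\subsection{The Iterates between $K$ and $2K$}\label{appepoch}
Fix $0<\kappa\le\frac1{12}\min\{2\upsilon_1-1,\ \upsilon_1+3\upsilon_2-1\}$. For $k\ge1$ put
\[
\varrho=\theta/2+4\kappa,\qquad A_k=\big(1+\delta_k+k^{-2\varrho}\|\bar x_k\|^2\big)^{1/2}.
\]
Proposition~\ref{dec} gives $\|A_k\|_p\le Ck^{1/3}$ for every $p$.

\begin{lemma}\label{epoch}
There is a constant $C_0$ such that, for every $q$, the following holds with probability $1-O(K^{-q})$. For all $K\le k'\le k\le2K$,
\begin{equation}\label{ep}
\F(\bar x_k)-\F(\bar x_{k'})\le C_0K^{-\kappa}A_K^2,\qquad \|\bar x_k-\bar x_K\|\le C_0K^{\varrho-\kappa}A_K .
\end{equation}
\end{lemma}

\begin{proof}
Fix a number $A\ge1$. We prove \eqref{ep} with $A$ in place of $A_K$ on the event $\{A_K\le A\}$, with all bounds uniform in $A$. The lemma follows by a union bound over powers of two $A\le2K$, since $\Pb(A_K>K)=O(K^{-q})$. We may take $K$ large.

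\emph{Scales.} Set
\[
h=K^{-\theta-4\kappa},\quad \nu=\eta_K/\gamma_K,\quad \beta=K^{-\kappa}A\sqrt h,\quad \beta_0=K^{-\kappa}\beta,\quad R=2AK^\varrho=2AK^{2\kappa}/\sqrt h .
\]
The choice of $\kappa$ gives
\begin{equation}\label{scales}
\nu+\gamma_K^2\le CK^{-8\kappa}h,\qquad h+\gamma_K+\sqrt{h\nu}\,R\le C\beta_0 .
\end{equation}
Let $\Pi$ be the projection onto the centered ball of radius $R$. Put $X_K=\bar x_K$ and
\[
X_{k+1}=X_k-\alpha_k\big(\nabla\F(X_k)+B_k\big)-\eta_k\big(H(\Pi X_k,\omega_k)+M_k\big),
\]
with the same $B_k,M_k$ as in \eqref{rec}. This process equals $\bar x_k$ until it leaves the ball.

\emph{Blocks.} Let $k_0=K$, $m_j=\lceil h\nu/\eta_{k_j}^2\rceil$, $k_{j+1}=k_j+m_j$ and $I_j=[k_j,k_{j+1})$. Let $N$ be the first index with $k_N>2K$. Then
\[
m_j\asymp\frac h{\nu\gamma_K^2}\ge\frac{cK^{16\kappa}}h,\qquad N\asymp\frac K{m_j}\asymp\frac{K^\theta}h .
\]
The numbers $N$ and $a_j=\sigma_3\nu\gamma_{k_j}/\eta_{k_j}$ satisfy the conditions of Lemma~\ref{climb} for a fixed $c_0$. Both $1/m_j$ and $m_j/K$ are $O(h)$, so for $k\in I_j$,
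\begin{equation}\label{freeze}
\alpha_k=\frac{ha_j}{m_j}(1+O(h)),\qquad \eta_k=\sqrt{\frac{h\nu}{m_j}}\,(1+O(h)),\qquad \|X_k-X_{k_j}\|_p\le C\beta_0 .
\end{equation}
The last bound follows from \eqref{burk} and \eqref{scales}.

\emph{Gaussian coupling.} Let $G_k'$ be auxiliary independent standard Gaussian vectors, and put
\[
\Xi_k(x)=-\sqrt\nu\,H(\Pi x,\omega_k)+\beta_0G_k',\qquad s(x)^2=\nu\,\sigma(\Pi x)^2+\beta_0^2 .
\]
By \eqref{H}, $\Xi_k(x)$ is centered with covariance $s(x)^2I$. This is where isotropy enters. With $S=\beta_0/\sqrt h$, we have $\beta_0\le s(x)\le\|\Xi_k(x)\|_p\le CS$ for every $p$, and $s$ is $C\sqrt\nu$-Lipschitz. Since $h^{1/4}\le K^{-\kappa}$, the function $s$ satisfies the conditions of Lemma~\ref{climb}.

We use Theorem~1 of \citet{Bonis} in the following form. If $Z_1,\dots,Z_m$ are i.i.d.\ centered vectors in $\R^d$ with identity covariance and $p\ge2$, then the $p$-Wasserstein distance between the law of $\sum_kZ_k$ and $\mathcal N(0,mI)$ is at most
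\[
C_{p,d}\big((\E\|Z_1\|^4)^{1/2}+(\E\|Z_1\|^{p+2})^{1/p}\big).
\]
Take $Z_k=\Xi_k(x)/s(x)$. For $r\in\{2,p\}$, H\"older's inequality gives
\[
\E\|Z_k\|^{r+2}\le(\E\|Z_k\|^2)^{1-\kappa}(\E\|Z_k\|^{2+r/\kappa})^\kappa\le C(S/s(x))^{r+2\kappa}.
\]
As $S/s(x)\le h^{-1/2}\le K$, the sum $\sum_{k\in I_j}\Xi_k(x)$ is within distance $CSK^\kappa$ of $\mathcal N(0,m_js(x)^2I)$.

Choose optimal couplings measurably in $x$ \citep[Corollary~5.22]{Villani}, and realize them at $x=X_{k_j}$ using one extra independent uniform variable per block. Let $\mathcal G_j$ be generated by $\mathcal H_{k_j}$ and the auxiliary variables of the earlier blocks. We obtain a standard Gaussian $G_j$, measurable for $\mathcal G_{j+1}$ and independent of $\mathcal G_j$, such that
\begin{equation}\label{clt}
\Big\|\sqrt{h/m_j}\sum_{k\in I_j}\Xi_k(X_{k_j})-\sqrt h\,s(X_{k_j})G_j\Big\|_p\le\frac{C\beta_0K^\kappa}{\sqrt{m_j}}\le C\sqrt h\,\beta_0 .
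\end{equation}
Summing the recursion for $X$ over $I_j$ now gives
\begin{equation}\label{block}
X_{k_{j+1}}=X_{k_j}-ha_j\nabla\F(X_{k_j})+\sqrt h\,s(X_{k_j})G_j+hb_j'+\Delta_j ,
\end{equation}
where $\|b_j'\|_p\le C\beta_0$, $\E[\Delta_j\mid\mathcal G_j]=0$ and $\|\Delta_j\|_p\le C\sqrt h\,\beta_0$. Indeed, $hb_j'$ collects the terms $\alpha_kB_k$ and the error from freezing $\alpha_k\nabla\F(X_k)$. By \eqref{freeze}, its norm is at most $Ch(\gamma_K+h+\beta_0)$. The term $\Delta_j$ collects five conditionally centered errors, whose $L^p$ norms are as follows, by \eqref{burk}, \eqref{freeze} and \eqref{clt}:
\begin{itemize}
\item the terms $\eta_kM_k$ give $O(\sqrt{h\nu}\,\gamma_K)$;
\item freezing the argument of $H$ gives $O(\sqrt{h\nu}\,\beta_0)$;
\item freezing $\eta_k$ gives $O(h\sqrt{h\nu}\,R)$;
\item inserting the vectors $G_k'$ gives $O(\sqrt h\,\beta_0)$;
\item the coupling gives $O(\sqrt h\,\beta_0)$.
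\end{itemize}
The stated bounds follow from \eqref{scales}.

\emph{Turning the errors into a predictable drift.} Define $Y_0=X_K$ and then $Y_j$ by \eqref{Y}, with $V=\F$ and
\[
b_j=a_j\big(\nabla\F(Y_j)-\nabla\F(X_{k_j})\big)+D_j,\qquad D_j=X_{k_j}-Y_j .
\]
The vector $b_j$ is $\mathcal G_j$-measurable, and $\|b_j\|\le C\|D_j\|$. By \eqref{block},
\[
D_{j+1}=(1-h)D_j+hb_j'+\Delta_j+\sqrt h\,\big(s(X_{k_j})-s(Y_j)\big)G_j .
\]
The last term is a martingale difference with $L^p$ norm at most $Ch\|D_j\|_p$. Solving this recursion and applying \eqref{burk}, we get
\[
\max_j\|D_j\|_p\le C\beta_0+C\sqrt h\,\max_j\|D_j\|_p .
\]
Hence $\|D_j\|_p\le C\beta_0=CK^{-\kappa}\beta$. Take $p\ge(q+1)/\kappa$. By Markov's inequality and \eqref{freeze}, with probability $1-O(K^{-q})$,
\begin{equation}\label{close}
\|b_j\|\le\beta/2\quad\text{and}\quad\|X_k-Y_j\|\le\beta\qquad\text{for all $j<N$ and $k\in I_j$.}
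\end{equation}

\emph{Applying Lemma~\ref{climb}.} Replace each $b_j$ by $b_j\one\{\|b_j\|\le\beta/2\}$, which does not change $Y$ on the event \eqref{close}. Let $\ell$ be zero or one of the $2d$ signed coordinate vectors of length $\beta/(2c_0)$. Then $Y$ also satisfies \eqref{Y} with potential $V=\F+\langle\ell,\cdot\rangle$ and drift $b_j+a_j\ell$, of norm at most $\beta$. So, with probability $1-O(K^{-q})$, for all these $\ell$ and all $i\le j$,
\[
\F(Y_j)-\F(Y_i)+\langle\ell,Y_j-Y_i\rangle\le2\lambda^{14}K^{-2\kappa}A^2\le K^{-\kappa}A^2 .
\]
The choice $\ell=0$ bounds the increase of $\F$. On $\{A_K\le A\}$ we have $\F(Y_0)-\F(Y_j)\le A^2$, so the other choices give
\[
\|Y_j-Y_0\|\le CA^2/\beta=CK^{\varrho-\kappa}A .
\]
By \eqref{close} and the Lipschitz continuity of $\F$, both estimates pass to $X$, with constants independent of $p$. Finally, $\|X_K\|\le R/2$ and $CK^{\varrho-\kappa}A<R/2$. Thus $X$ stays in the ball and equals $\bar x$ on $[K,2K]$.
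\end{proof}

\subsection{Proof of Theorem~\ref{cv}}\label{appcv}
Let $K_*$ be the smallest power of two such that \eqref{ep} holds for every power of two $K\ge K_*$. By Lemma~\ref{epoch}, $\Pb(K_*\ge k)=O(k^{-q})$ for all $q$. For such $K$, \eqref{ep} gives $A_k\le(1+CK^{-\kappa})A_K$ on $[K,2K]$. The product of these factors converges, so $\sup_kA_k\le C\max_{k\le K_*}A_k$. Therefore
\[
\E\sup_kA_k^p\le C\sum_{k\ge1}\|A_k\|_{2p}^p\,\Pb(K_*\ge k)^{1/2}<\infty .
\]
As $\kappa$ can be arbitrarily small, this proves (i).

Proposition~\ref{dec} with large $p$ and the Borel--Cantelli lemma give $e_k\to0$ almost surely. Together with (i), this proves (iii). Summing the first estimate of \eqref{ep} over powers of two gives, for $j\ge K_*$,
\[
\sup_{k\ge j}\F(\bar x_k)\le\F(\bar x_j)+Cj^{-\kappa}\sup_kA_k^2 .
\]
Thus $\limsup_k\F(\bar x_k)\le\liminf_k\F(\bar x_k)$, and $\F(\bar x_k)$ converges.

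It remains to treat the gradient. For large $j$, choose $j'$ with $t:=\sum_{j\le l<j'}\alpha_l\in[\frac1{4L},\frac1{3L}]$, and put
\[
\varepsilon_j=\max_{j\le k\le j'}\Big\|\sum_{j\le l<k}\big(\alpha_lB_l+\eta_lH(\bar x_l,\omega_l)+\eta_lM_l\big)\Big\| .
\]
By (i), $\eta_l^2\|H(\bar x_l,\omega_l)\|_p^2\le C\eta_l^2l^{2\varrho}\le C\alpha_ll^{-4\kappa}$. So \eqref{burk} gives $\|\varepsilon_j\|_p\le Cj^{-2\kappa}$, and $\varepsilon_j\to0$ almost surely.

Write $g=\|\nabla\F(\bar x_j)\|$ and $r=\max_{j\le k\le j'}\|\bar x_k-\bar x_j\|$. By \eqref{rec}, $r\le t(g+Lr)+\varepsilon_j$, so $r\le\frac32(tg+\varepsilon_j)$. Since $g$ is bounded, smoothness gives
\[
\F(\bar x_{j'})-\F(\bar x_j)\le-tg^2+g(tLr+\varepsilon_j)+\tfrac L2r^2\le-\frac{g^2}{32L}+o(1).
\]
The left side tends to zero, hence so does $g$. \hfill$\square$

\section{Rate of Convergence}
\subsection{Proof of Theorem~\ref{rate}}\label{appupper}
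Smoothness and Proposition~\ref{dec} give
\[
\E\delta_{k+1}\le\E\delta_k-\frac{\alpha_k}2\E\|\nabla\F(\bar x_k)\|^2+C\alpha_k\gamma_k^2+C\eta_k^2\big(1+\E\sigma(\bar x_k)^2\big).
\]
The series $\sum\alpha_k\gamma_k^2$ and $\sum\eta_k^2$ converge. Summing, we obtain
\[
\mathcal R_K\le CK^{-\theta}\Big(1+\sum_{k\le K}\eta_k^2\,\E\sigma(\bar x_k)^2\Big).
\]
Since $\sigma$ is Lipschitz, Theorem~\ref{cv}(i) gives $\E\sigma(\bar x_k)^2\le k^{\theta+o(1)}$, which proves the first claim. Under \eqref{growth}, it gives $\sup_k\E\sigma(\bar x_k)^2<\infty$, which proves the second. \hfill$\square$

\subsection{Proof of Theorem~\ref{lower}}\label{applower}
Only the lower bound is needed. Both agents hold the same point $(u_k,v_k)$ at all times. Its increment has conditional mean $-\alpha_k(\nabla\F(u_k,v_k)+O(\gamma_k))$ and conditional second moment at most $C\eta_k^2(1+u_k^2)$.

\emph{The first coordinate travels far.} For all real $u$ and $t$,
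\[
|\phi(u+t)-\phi(u)-\phi'(u)t|\le Ct^2/(1+u^2).
\]
For $|t|\le(1+|u|)/2$ this follows from $|\phi''(u)|\le C/(1+u^2)$. Otherwise it follows from the boundedness of $\phi$ and of $(1+|u|)\phi'(u)$. Hence
\[
\E\phi(u_{k+1})\le\E\phi(u_k)-\frac{\alpha_k}2\E\phi'(u_k)^2+C(\alpha_k\gamma_k^2+\eta_k^2),
\]
and so
\begin{equation}\label{travel}
\sum_k\alpha_k\,\E\phi'(u_k)^2<\infty .
\end{equation}
Fix a small $\varepsilon\in(0,\theta/2)$. Since $\phi'(u)^2\ge c(1+u^2)^{-1-\varepsilon}$, the average of $\E(1+u_k^2)^{-1-\varepsilon}$ over $K\le k<2K$ is $O(K^{-\theta})$. By Jensen's inequality, for large $K$,
\begin{equation}\label{far}
\sum_{K\le k<2K}\eta_k^2\,\E u_k^2\ge cK^{1-2\upsilon_1+\theta-\varepsilon}.
\end{equation}

\emph{The second coordinate then fluctuates.} With $z_{i,k}^{(2)}$ denoting the second entry of $z_{i,k}$,
\[
v_{k+1}-v_k=-\frac{\eta_k}2\big(z_{1,k}^{(2)}-z_{2,k}^{(2)}\big)u_k+O(\eta_k).
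\]
This increment has conditional second moment at least $\eta_k^2(u_k^2/8-C)$. Expand $\sin^2v$ to second order, using $|(\sin^2v)'|\le2|\sin v|$ and $(\sin^2v)''=2-4\sin^2v$. We get
\begin{align*}
\E\sin^2v_{k+1}-\E\sin^2v_k\ge{}&\tfrac18\eta_k^2\,\E u_k^2-C\,\E\big[(\alpha_k+\eta_k^2u_k^2)\sin^2v_k\big]\\
&-C\big(\alpha_k\gamma_k^2+\eta_k^2+\eta_k^3\,\E|u_k|^3\big).
\end{align*}
By Theorem~\ref{cv}(i), $\|u_k\|_p\le k^{\theta/2+o(1)}$, and so $\|\eta_k^2u_k^2/\alpha_k\|_p\le k^{1-2\upsilon_1+o(1)}$. In the inequality
\[
\E[\eta_k^2u_k^2\sin^2v_k]\le\alpha_k\E\sin^2v_k+\alpha_k\E(\eta_k^2u_k^2/\alpha_k)^p,
\]
the last term is therefore summable for large $p$.

Now sum over $K\le k<2K$. The left side telescopes to at most one. The cubic terms contribute at most $K^{1-3\upsilon_1+3\theta/2+o(1)}$, which is negligible against \eqref{far}. Since $\sin^2v_k\le\|\nabla\F(\bar x_k)\|^2$, we conclude that
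\[
\sum_{k<2K}\alpha_k\,\E\|\nabla\F(\bar x_k)\|^2\ge cK^{1-2\upsilon_1+\theta-\varepsilon}-C .
\]
The left side is also at least $\alpha_0\phi'(0)^2>0$, and it increases with the horizon. Dividing by $T_{2K}\asymp K^\theta$ and letting $\varepsilon\downarrow0$ proves the theorem. \hfill$\square$

\section{Proofs for the Examples}\label{appex}
\begin{proof}[Proof of Proposition~\ref{ratchet}]
Let $F'(x)=\sin^2x-\sin x-\frac12+\frac14\tanh x$. The periodic part has mean zero, so $F$ is coercive. With independent uniform signs $\varepsilon_k$, take
\[
H_k=\min\{|x_k|,T_k/8\}\sqrt{1-\sin x_k}\;\varepsilon_k .
\]
First consider the recursion in which the minimum is replaced by $T_k/8$. Put
\[
\tau_k=\frac{\eta_k^2T_k^2}{64\alpha_k}\asymp(k+1)^{2-3\upsilon_1-\upsilon_2},\qquad \Phi_k=x_k+\frac{2\sin x_k}{\tau_k}.
\]
We have $\tau_k\to\infty$, $\eta_kT_k\to0$ and $\tau_{k+1}^{-1}-\tau_k^{-1}=o(\alpha_k)$. Taylor's formula gives, uniformly in $x_k$,
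\[
\E[\Phi_{k+1}-\Phi_k\mid x_k]=\alpha_k\big(-F'(x_k)-\sin x_k(1-\sin x_k)+o(1)\big)\ge\alpha_k\big(\tfrac14-o(1)\big).
\]
The martingale part of $\Phi_k$ has increments $O(\eta_kT_k)$. By the H\'ajek--R\'enyi inequality, the probability that its absolute value ever exceeds $a+T_k/20$ is at most
\[
C\sum_k\frac{\eta_k^2T_k^2}{(a+T_k/20)^2}.
\]
By dominated convergence this is below $\frac12$ for some $a$ independent of $x_0$. Outside that event, for large $x_0$,
\[
x_k\ge x_0-C-a+T_k/5-T_k/20\ge T_k/8\qquad\text{for all }k.
\]
The two recursions then coincide, and $x_k\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{heavy}]
Since $\E\xi=0$, the objective $\F$ is unchanged. The proof of \eqref{travel} used only second moments, so $\sum_k\alpha_k\phi'(u_k)^2<\infty$ almost surely. Choose $\varepsilon\in(0,\theta/2)$ with $p(\upsilon_1-\theta/2+\varepsilon)<1$. Almost surely, for all large $K$, at least half of the indices $k\in[K,2K)$ satisfy $|u_k|\ge K^{\theta/2-\varepsilon}$. Otherwise the series would have arbitrarily large partial sums.

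At such an index, condition on $\mathcal H_k$ and on the directions. Then $v_{k+1}=b+a\xi$ with $|a|\ge cK^{-\upsilon_1+\theta/2-\varepsilon}$. Put $a'=\min\{1,|a|\}$. The set $\{t:|\sin(b+at)|\ge\frac12\}$ fills at least a third of $[0,\pi/a']$, and on this interval the density of $\xi$ is at least $c(a')^{p+1}$. Hence
\[
\Pb\big(|\sin v_{k+1}|\ge\tfrac12\mid\mathcal H_k\big)\ge cK^{-p(\upsilon_1-\theta/2+\varepsilon)}\ge c/K .
\]
These conditional probabilities have an infinite sum. By the conditional Borel--Cantelli lemma, almost surely $\|\nabla\F(\bar x_k)\|\ge|\sin v_k|\ge\frac12$ infinitely often.
\end{proof}

\end{document}
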